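# The Price of Clustering Normal Mixtures by Binary Splits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many clustering procedures project the data on a direction, cut the projection at a threshold, and repeat until there is one part for each group. We determine how accurate a tree of such cuts can be. Consider mixtures of any number $k$ of normal distributions in $\mathbb R^p$, with a common covariance matrix and centers at Mahalanobis distance at least $\Delta$, where $C\sqrt p\le\Delta\le e^p$. The Bayes error is at most $e^{-\Delta^2/16}$. We prove that the error of the best tree with $k$ leaves has, in the worst case, the exact order $\eta\sqrt{\log(1/\eta)}$, where $\eta=p/\Delta^2$. In particular, there are mixtures with exponentially small Bayes error on which every such tree fails with constant probability. If $\gamma k$ extra leaves may be created and later merged, with $\gamma$ between $\eta\log(1/\eta)$ and a small constant, the worst-case error falls to $\exp(-\Theta(\gamma/\eta))$. We also give matching bounds for all smaller $\gamma$. The upper bounds come from an explicit construction that uses the parameters of the mixture, and they remain true with $p$ replaced by $\log k$.

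**Key words:** Divisive clustering; Projection pursuit; Mixture models; Oblique trees; Isoperimetry.

## 1 Introduction

A common way to handle many groups is to reduce the problem to a sequence of decisions between two. The data are projected on a line, the projection is cut at a threshold, and each side is treated as a new sample. The methods differ in the choice of the line. Boley (1998) uses the first principal component, and Pavlidis et al. (2016) look for hyperplanes of low density. The same structure, with one leaf for each class, appears in supervised classification, see Lee et al. (2013) and Bengio et al. (2010).

Peña, Prieto and Rendón (2017), building on Peña and Prieto (2001), proposed a binary procedure based on directions of extreme kurtosis. For a normal mixture with affinely independent centers, they showed that any division of the groups into two sets is realized by a direction that projects the centers onto two points. They also showed that these directions become stationary for the kurtosis as the distance between the two points grows. This distance can be small even when all the groups are far apart, and for $k>p+1$ the directions need not exist. So a question remains that comes before the choice of a projection index. If the groups are well separated, is there a sequence of binary splits that recovers them, and what does it lose against the Bayes rule?

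The closest earlier results restrict either the mixture or the cuts. Brubaker and Vempala (2008) separate $k$ normal groups by recursive hyperplane cuts. They need a $(k-1)$-dimensional subspace in which the ratio of within-group to total variance is polynomially small in $k$. Dasgupta et al. (2020) study the $k$-means and $k$-medians cost of trees with $k$ leaves, and Fleissner et al. (2024) study such trees for mixtures, in both cases with cuts parallel to the axes. Pach and Tardos (2000) ask how many of a family of planar convex sets survive successive straight cuts. We know of no earlier determination of the error rate for arbitrary directions and arbitrary configurations of centers.

In this article we give three results, for normal groups with a common covariance matrix and pairwise Mahalanobis distances at least $\Delta$. First, binary splitting needs no independence condition. If $\eta=\min(p,\log k)/\Delta^2$ is small, some tree with $k$ leaves has error $O(\eta\sqrt{\log(1/\eta)})$. Second, this slow rate cannot be improved. For $C\sqrt p\le\Delta\le e^p$ there is a mixture of at most $\Delta^{2p}$ groups in $\mathbb R^p$ on which every tree with $k$ leaves has at least this order of error, with $\eta=p/\Delta^2$, although the Bayes error is at most $e^{-\Delta^2/16}$. This limit holds for every projection index and every sample size. Third, we measure what is gained by splitting too much and then merging. In the same range, and for $\gamma$ below a small constant, the worst-case error with $(1+\gamma)k$ leaves is

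$$\eta\sqrt{\log(1/\eta)}\;\exp\left(-\frac{\gamma^2}{\eta\,(\gamma+\eta\log(1/\eta))}\right),$$

up to absolute constants in front and in the exponent.

The upper bound adapts three known devices: threshold decoding (Feinstein, 1954), region growing (Leighton and Rao, 1999; Garg et al., 1996), and the overlapping cuts of spill trees (Liu et al., 2004; Dasgupta and Sinha, 2015). The main difficulty is the lower bound, because a tree may remove the groups one at a time, with cuts fitted to the individual centers. We follow, inside each cell of the tree, a convex body that maximizes volume minus a boundary term. Such functionals are familiar from the theory of Cheeger sets, see Alter et al. (2005). We show that these bodies have no sharp tips, so that only a small number of the cuts matter.

Section 2 defines the model and studies the gaps in a single projection. Section 3 introduces two families of directions, which are combined into an algorithm in Section 4. Section 5 proves the lower bound, and Section 6 contains some final remarks.

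## 2 Gaps between Projected Centers

Let $X=\mu_Y+\Sigma^{1/2}Z$ in $\mathbb R^p$, where $P(Y=i)=\alpha_i$ for $i=1,\dots,k$, $\Sigma$ is positive definite, and $Z\sim N(0,I)$ is independent of $Y$. Affine maps preserve hyperplanes, so we take $\Sigma=I$. We write $\Phi$ for the standard normal distribution function and $B(o,R)$ for a closed ball. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We assume:

**H1.** $\|\mu_i-\mu_j\|\ge\Delta$ for all $i\ne j$.

A *tree* $T$ is a finite binary tree with a function $s(x)=d^Tx-u$, $\|d\|=1$, at each internal node and a label in $\{1,\dots,k\}$ at each leaf. A point moves to the upper child if $s(x)\ge0$ and to the lower child otherwise. The *cell* of a node is the set of points that reach it, and $T(x)$ is the label of the leaf reached by $x$. The errors are

$$e_i=P\big(T(\mu_i+Z)\ne i\big),\qquad \operatorname{err}(T)=\sum_i\alpha_ie_i .$$

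A procedure that stops at $k$ clusters produces a tree with $k$ leaves. Giving the same label to several leaves corresponds to merging them.

**Lemma 1** *Suppose that at most one leaf has label $i$. If $\mu_i$ lies in the cell of an internal node and within distance $r$ of its hyperplane, then $e_i\ge\Phi(-r)$. If $\mu_i$ lies in the cell of a leaf with another label, then $e_i\ge1/2$.*

**Proof** If the label is missing then $e_i=1$. If its leaf descends from the given internal node, the cell of the leaf lies on one side of that hyperplane, and $e_i\ge\Phi(-r)$. In the remaining cases the path of $\mu_i$ and the path to leaf $i$ separate at some node. At that node $\mu_i$ is on the wrong side, so $e_i\ge1/2$. □

We first ask how large a gap can be guaranteed when the centers need not be affinely independent.

**Lemma 2** *Under H1, with $k\ge2$, there is a direction along which two consecutive projected centers are at least $\Delta/\sqrt{2k}$ apart. Hence some tree with $k$ leaves has error at most $k\,e^{-\Delta^2/(16k)}$.*

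**Proof** Let $\mu_1,\mu_2$ be two centers at the largest distance $R$, and let $d=(\mu_1-\mu_2)/R$. Some gap along $d$ is at least $R/k$. For $j\ne1$, the inequality $\|\mu_j-\mu_2\|^2\le R^2$ gives

$$d^T(\mu_1-\mu_j)\ge\frac{\|\mu_1-\mu_j\|^2}{2R}\ge\frac{\Delta^2}{2R},$$

so the gap next to $\mu_1$ is at least $\Delta^2/(2R)$. The larger of the two bounds is at least their geometric mean. Cut at the middle of the largest gap and repeat on both sides. Each center meets fewer than $k$ cuts, all at distance at least $\Delta/\sqrt{8k}$. □

This bound is useful only for $\Delta$ beyond $\sqrt k$. Up to a logarithm, the restriction is necessary already in three dimensions.

**Theorem 1** *For every $\Delta\ge2$ there are $k\le C\Delta^2\log^2\Delta$ centers in $\mathbb R^3$ that satisfy H1 and have no projection with a gap larger than $2$. With equal weights, every tree with at most $k$ leaves has error at least $\Phi(-1)/k$.*

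**Proof** On a sphere of radius $R$ take a Poisson process of intensity $\Delta^{-2}$. Following Matérn (1960), keep the points that have no other point within distance $\Delta$. The part of the sphere within distance $r$ of one of its points has area $\pi r^2$. Hence the kept points have intensity $e^{-\pi}\Delta^{-2}$, and there are at most $16R^2/\Delta^2$ of them.

Divide the space into cubes of side $\Delta/2$. Each cube contains at most one kept point. The cubes fall into $216$ classes according to their three indices modulo $6$, and within a class their contents are independent. By using the class with the largest expected count, we see that a set $E$ on the sphere contains no kept point with probability at most $\exp(-c\,\mathrm{area}(E)/\Delta^2)$.

Choose $CR^3$ planes meeting the sphere so that, for any plane meeting the sphere, its function $s$ differs by at most $1/2$ on the sphere from the function $s'$ of a chosen plane. By Archimedes' theorem each band $\{|s'|\le1/2\}$ has area at least $\pi R$. If $R$ is a large multiple of $\Delta^2\log\Delta$, then with positive probability every band contains a kept point. Take such a configuration as the centers. Then $k\ge2$, and every plane that meets the sphere passes within distance $1$ of a center. This proves the first claim.

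If a tree with at most $k$ leaves omits a label, its error is at least $1/k$. Otherwise each label has one leaf. If the plane at the root meets the sphere, Lemma 1 applies with $r=1$. If it does not, all the centers lie on one side, and any label on the other side has $e_i\ge1/2$. □

## 3 Two Families of Projection Directions

Since clean gaps may not exist, we must allow some groups to be cut. Their proportion will depend on the dimension of the set of centers, which we measure by the doubling condition, see Gupta et al. (2003).

**H2.** There is a number $q\ge1$ such that the centers in any ball of radius $r$ can be covered by at most $2^q$ balls of radius $r/2$.

Condition H2 always holds with $q=\log_2k$ for $k\ge2$. It also holds with $q=3p$, since a ball in $\mathbb R^p$ is covered by $5^p$ balls of half its radius. In this section and the next we assume H1 and H2, and that $\eta=q/\Delta^2$ is below a small absolute constant.

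**Lemma 3** *For every $i$, $\sum_{j\ne i}\exp(-\|\mu_i-\mu_j\|^2/128)\le e^{-\Delta^2/256}$. The Bayes error is at most $e^{-\Delta^2/16}$.*

**Proof** A ball of radius $\Delta/4$ contains at most one center, so at most $2^{q(l+2)}$ centers lie within distance $2^l\Delta$ of $\mu_i$. Since $l+2\le3\cdot4^{l-1}$ and $\eta$ is small, the sum is at most

$$\sum_{l\ge1}2^{q(l+2)}e^{-4^{l-1}\Delta^2/128}\le\sum_{l\ge1}e^{-3\cdot4^{l-1}\Delta^2/512}\le e^{-\Delta^2/256}.$$

The nearest center rule errs on group $i$ with probability at most $\sum_{j\ne i}\exp(-\|\mu_i-\mu_j\|^2/8)$, which is at most the sixteenth power of the first sum. □

The first family consists of radial directions. They remove the groups one at a time, from the outside in, and they work in balls whose radius is almost $\Delta^2$.

**Lemma 4** *Let $1\le t^2\le\Delta^2/128$, and let $J$ be a set of centers contained in $B(o,\Delta^2/(8t))$. There is a tree with one leaf for each center of $J$ such that $e_i\le3e^{-t^2/2}$ for all $i\in J$.*

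**Proof** Put $v_j=\mu_j-o$ and order $J$ by decreasing $\|v_j\|$. Assign $x$ to the first $j$ such that

$$v_j^T(x-o)\ge\|v_j\|^2-\Delta^2/4. \tag{1}$$

The last center needs no test. Let $x=\mu_i+Z$ and $\delta_j=\|v_j-v_i\|$, and suppose that

$$|v_i^TZ|\le\Delta^2/8,\qquad (v_j-v_i)^TZ<\delta_j^2/8\quad\text{for all }j\ne i. \tag{2}$$

Then (1) holds for $j=i$. If $j$ precedes $i$, then $\|v_j\|\ge\|v_i\|$ gives $v_j^Tv_i\le\|v_j\|^2-\delta_j^2/2$. Therefore

$$v_j^T(x-o)<\|v_j\|^2-\frac{\delta_j^2}{2}+\frac{\Delta^2}{8}+\frac{\delta_j^2}{8}\le\|v_j\|^2-\frac{\Delta^2}{4},$$

and $x$ is classified correctly. By Lemma 3, (2) fails with probability at most $2e^{-t^2/2}+e^{-\Delta^2/256}$. □

The second family reduces the radius. During the construction each node will *hold* a set of centers. Fix a scale $b$ and an overlap $w$, with either $(b,w)=(1,0)$ or $w=b\ge1$. Suppose that a node holds $J$ and is cut by $s$, and put $s_i=s(\mu_i)$. The upper child holds the centers of $J$ with $s_i\ge-w$, and the lower child holds those with $s_i<w$. Give center $i$ the weight $\nu_i=\alpha_i+1/k$, and define the *cost* of the cut as

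$$Q=\sum_{i\in J}\nu_i\,e^{-|s_i|/b}.$$

The cost controls two quantities.

(a) The centers held by both children have total weight at most $3Q$. There are none if $w=0$.

(b) If center $i$ is held by only one child, then $|s_i|\ge w$. The probability that $\mu_i+Z$ falls on the side of the other child is at most $e^{-s_i^2/2}\le3e^{-w^2/2}e^{-|s_i|/b}$.

**Lemma 5** *Suppose that a node holds a set $J\subset B(o,R)$, with $R\ge600\,bq$. There is a sequence of cuts, of total cost at most $400\,bq\,\nu(J)/R$, after which each terminal node holds a set contained in a ball of radius $0.9R$.*

**Proof** Take $o=0$ and call a center outer if its norm exceeds $0.9R$. If there is none, no cut is needed. Otherwise let $z_1,\dots,z_n$ be a maximal set of outer centers of $J$ at mutual distances larger than $R/16$. By H2, $n\le2^{5q}$. We cut successively along $d_l=z_l/\|z_l\|$, with thresholds in $[0.6R,0.7R]$, and always continue with the lower child.

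A center $\mu$ held by the $l$-th upper child has $d_l^T\mu\ge R/2$, because $w\le0.1R$. Hence $\|\mu-Rd_l/2\|^2\le3R^2/4<(0.9R)^2$. An outer center is within $R/16$ of some $z_l$, so it has $d_l^T\mu>0.8R$ and is not held by the $l$-th lower child. Thus the last lower child holds no outer center, and the claim on the radii follows.

It remains to choose the thresholds. Let $J'$ be the set held before the $l$-th cut. Let $G$ be the distribution function with density $e^{-|x|}/2$, and put

$$W(u)=\frac{\nu(J)}{n}+\sum_{i\in J'}\nu_i\,G\!\left(\frac{d_l^T\mu_i-u}{b}\right).$$

The cut with threshold $u$ has cost $Q=-2bW'(u)$. The function $\log W$ varies by at most $\log(n+1)\le5q$. By the mean value theorem some $u\in[0.6R,0.7R]$ satisfies $Q\le\beta W(u)$, where $\beta=100\,bq/R\le1/6$.

Let $m_l$ be the weight of the centers of $J'$ with $s_i\ge w$, which are those that leave the sequence at this cut. Since $G(x)\le3e^{-|x|}$ for $x<1$, we have $W(u)\le\nu(J)/n+m_l+3Q$. It follows that $Q\le2\beta(\nu(J)/n+m_l)$. Finally $\sum_lm_l\le\nu(J)$, so the total cost is at most $4\beta\nu(J)$. □

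## 4 The proposed splitting algorithm

The input consists of the centers, the weights, a pair $(b,w)$ as above, and a number $t\ge b$ with $\eta t^2$ small. Put $R_j=0.9^{-j}\Delta^2/(8t)$.

1. Start with a root that holds all the centers. Choose $j\ge0$ such that they lie in a ball of radius $R_j$.
2. While $j\ge1$, apply Lemma 5 with $R=R_j$ to every terminal node, and decrease $j$ by one.
3. Apply Lemma 4 to every terminal node that holds a center.
4. Delete the subtrees that hold no center, together with the cuts that lead to them.

To state the error for a budget of $(1+\gamma)k$ leaves, define

$$L=\log\frac1\eta,\qquad \psi=\frac{\gamma^2}{\eta(\gamma+\eta L)}. \tag{3}$$

We will also use $b_0=\sqrt\psi$ and $t_0=\sqrt{L+\gamma/\eta}$. They satisfy

$$\eta\,b_0t_0=\gamma,\qquad b_0^2\le\gamma/\eta\le t_0^2,\qquad \sqrt L\le t_0\le\sqrt L+b_0, \tag{4}$$

where the last inequality follows from $t_0=L/t_0+b_0$.

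**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. If H1 and H2 hold, $\eta=q/\Delta^2\le c_0$ and $0\le\gamma\le c_0$, then some tree with at most $(1+\gamma)k$ leaves satisfies*

$$\operatorname{err}(T)\le C\,\eta\sqrt L\;e^{-c\psi}.$$

**Proof** We have $bq/R_0=8\eta bt$ and $\sum_{j\ge1}bq/R_j=72\,\eta bt$. Both are small when $\eta t^2$ is small, so Lemmas 4 and 5 apply.

The total weight held by the terminal nodes, counted with multiplicity, starts at $2$. By (a) and Lemma 5, round $j$ multiplies it by at most $1+1200\,bq/R_j$. So it never exceeds $4$, and the cuts of step 2 have total cost at most $C\eta bt$. Each duplication of a center adds one leaf and a weight of at least $1/k$. Hence the tree has $k$ leaves if $w=0$, and at most $(1+C_1\eta bt)k$ leaves if $w=b$, for an absolute constant $C_1\ge1$.

An observation from group $i$ can be misclassified in two ways. It may pass from a node that holds $i$ to a child that does not, or it may be misclassified in step 3 at a node that holds $i$. Step 4 only affects observations of the first kind. A union bound over the nodes, with (b) and Lemma 4, gives

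$$\operatorname{err}(T)\le C\eta\,bt\,e^{-w^2/2}+12\,e^{-t^2/2}. \tag{5}$$

Take $t=2t_0$. Then $\eta t^2=4(\eta L+\gamma)$ is small, and $e^{-t^2/2}\le\eta e^{-\psi}$ by (4).

If $b_0<2C_1$, use $(b,w)=(1,0)$. Then $\psi$ is bounded and $t\le C\sqrt L$, so (5) gives the result. Otherwise use $w=b=b_0/(2C_1)$. By (4) there are at most $(1+\gamma)k$ leaves, and $b\le t\le Cb\sqrt L$. The first term of (5) is then at most $C\eta\sqrt L\,b^2e^{-b^2/2}\le C\eta\sqrt L\,e^{-c\psi}$. □

In particular, $k$ leaves give a vanishing error whenever $\Delta^2/\log k\to\infty$, for all weights, dimensions and configurations. The Bayes rule itself needs $\Delta^2\ge c\log k$ for this when the centers form a regular simplex with equal weights, by Fano's inequality.

## 5 Mixtures that are Hard to Split

We now show that Theorem 2 cannot be improved. The centers will be random points in a large ball. A tree with $k$ leaves has enough freedom to adapt to each of these points, so a direct union bound over all trees is useless. We first extract from any tree a much smaller object.

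### 5.1 Stable bodies

Fix $p\ge3$, $t>0$ and $0<\theta\le1$. Let $B$ be the unit ball, and let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$. For a compact convex set $M$ define

$$\operatorname{sh}(M)=\operatorname{vol}(M+tB)-\operatorname{vol}(M),\qquad F(M)=\theta\operatorname{vol}(M)-\operatorname{sh}(M),$$

both being zero for the empty set. By Steiner's formula, $\operatorname{sh}(M)$ is a polynomial in $t$ whose coefficients are nondecreasing under inclusion. If $M$ has interior points, the linear coefficient is its surface area. See Schneider (2014) for these facts, and for the theorems of Blaschke and Brunn used below.

Call $M$ *stable* if $F(M)>0$ and $F(M')\le F(M)$ for every compact convex $M'\subset M$. By Blaschke's selection theorem and continuity, $F$ attains its maximum over the compact convex subsets of any compact convex set $K$. If the maximum is positive, fix one maximizer and call it $K^*$. Otherwise put $K^*=\emptyset$. Then $K^*$ is stable or empty, and $F(K^*)\ge\max(F(K),0)$.

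The next result says that even a thin slab of a stable body is large.

**Lemma 6** *Let $M$ be stable and let $s(x)=d^Tx-u$ with $\|d\|=1$. The interval $s(M)$ has length at least $2t$. For every interval $I\subset s(M)$ of length $t/2$,*

$$\operatorname{vol}\big(M\cap\{s\in I\}\big)\ge V_0:=\frac{t}{2p}\,\omega_{p-1}\,\rho^{p-1},\qquad \rho=\frac t5\sqrt{\frac p\theta}.$$

**Proof** Let $\ell$ be the length of $s(M)$. The surface area of $M$ is at least twice the area of its projection on $d^\perp$, and hence at least $2\operatorname{vol}(M)/\ell$. So $F(M)>0$ gives $\ell\ge2t/\theta\ge2t$.

By Brunn's theorem the area of the section $D_y=M\cap\{s=y\}$ is log-concave in $y$. Hence the volume of the slab is log-concave in the position of $I$, and it is smallest at one end of $s(M)$. By symmetry it is enough to consider the top cap, of height $t/2$.

Let $V$ be the volume of this cap and $a$ the area of its base. Let $\Gamma$ be the rest of its boundary, with area $g$ and outer normal $n$. Removing the cap lowers the surface area of $M$ by $g-a$, and so lowers $\operatorname{sh}(M)$ by at least $t(g-a)$. Also, the cap contains a cone of height $t/2$ over its base. Stability and the volume of this cone give

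$$g-a\le\theta V/t,\qquad a\le2pV/t. \tag{6}$$

By the divergence theorem $\int_\Gamma n^Td=a$. The Cauchy–Schwarz inequality and (6) yield

$$\int_\Gamma\sqrt{1-(n^Td)^2}\le\sqrt{(g-a)(g+a)}\le\frac{V}{t}\sqrt{5p\theta}. \tag{7}$$

By the coarea formula, the left side of (7) is the integral over $y$ of the $(p-2)$-dimensional boundary measure of the sections $D_y$ of the cap. Write the largest area of these sections as $\omega_{p-1}r^{p-1}$. By the isoperimetric inequality in $\mathbb R^{p-1}$, the boundary measure of each of them is at least $(p-1)\operatorname{area}(D_y)/r$. So the left side of (7) is at least $(p-1)V/r$, and

$$r\ge\frac{(p-1)\,t}{\sqrt{5p\theta}}\ge\rho .$$

Finally, the cap contains two cones over its largest section whose heights add up to $t/2$. Hence $V\ge V_0$. □

### 5.2 Following a tree

Let $\Omega=B(0,R)$. Let $\mathcal N$ be a finite set of affine functions with unit gradient such that every function $s$ whose hyperplane meets $\Omega$ has some $s'\in\mathcal N$ with $|s-s'|\le1$ on $\Omega$. Let $t\ge2$ and $1\le b\le t$.

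Given a tree, we attach to each node a body, stable or empty, that is contained in its cell. The root receives $\Omega^*$. Consider an internal node with body $M$ and function $s$. If the hyperplane misses $M$, the child on the side of $M$ receives $M$ and the other child receives the empty set. If the hyperplane meets $M$, we call the node *active*, choose $s'\in\mathcal N$ as above, and put

$$E=M\cap\{|s'|<t\},\qquad E_0=M\cap\{|s'|<b\},\qquad M_\pm=M\cap\{\pm s'\ge t\}.$$

The children receive $M_+^*$ and $M_-^*$. These lie in their cells because $t>1$.

Let $U$ be the union of the slabs $E$ of all active nodes and the bodies of all leaves. This is a disjoint union. Let $U_0$ be the union of the slabs $E_0$.

**Lemma 7** *There are at most $\operatorname{vol}(\Omega)/V_0$ active nodes. If $F(\Omega)\ge\theta\operatorname{vol}(\Omega)/2$, then*

$$\operatorname{vol}(U)\ge\frac18\operatorname{vol}(\Omega)\qquad\text{or}\qquad\operatorname{vol}(U_0)\ge\frac{\theta b}{16\,t}\operatorname{vol}(\Omega).$$

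**Proof** At an active node the interval $s'(M)$ meets $[-1,1]$ and has length at least $2t$. So it contains a subinterval of $[-t,t]$ of length $t-1\ge t/2$, and $\operatorname{vol}(E)\ge V_0$ by Lemma 6. The first claim follows because the slabs are disjoint.

For the second claim we bound the loss $F(M)-F(M_+^*)-F(M_-^*)$ at an active node.

Suppose first that one side is smaller than the slab, say $\operatorname{vol}(M_+)<\operatorname{vol}(E)$. Since $\operatorname{sh}(M_-)\le\operatorname{sh}(M)$, the loss is at most $F(M)-F(M_-)\le2\theta\operatorname{vol}(E)$.

Suppose now that both sides have volume at least $\operatorname{vol}(E)$. The sets $M_\pm+tB$ are contained in $M+tB$ and lie on opposite sides of $\{s'=0\}$. Since $F(M)=(1+\theta)\operatorname{vol}(M)-\operatorname{vol}(M+tB)$, the loss is at most $(1+\theta)\operatorname{vol}(E)\le2\operatorname{vol}(E)$.

To compare $E$ with $E_0$ in this case, let $a(y)$ be the area of $M\cap\{s'=y\}$. It is positive and log-concave on $[-t,t]$, with maximum at some $y_0$. Suppose that $a(t)<a(y_0)/2$, and define $\lambda>0$ by $a(y_0)=a(t)e^{\lambda(t-y_0)}$. By log-concavity, $a(y)$ is at least $a(t)e^{\lambda(t-y)}$ on $[y_0,t]$, and at most this quantity for $y\ge t$. Then

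$$\operatorname{vol}(M_+)\le\frac{a(t)}\lambda<\frac{a(y_0)-a(t)}{\lambda}\le\operatorname{vol}(E),$$

a contradiction. The same argument applies at $-t$, so $a\ge a(y_0)/2$ on all of $[-t,t]$. Therefore $\operatorname{vol}(E)\le(2t/b)\operatorname{vol}(E_0)$.

Inactive nodes cause no loss, and at a leaf $F(M)\le\theta\operatorname{vol}(M)$. Summing over the tree,

$$\frac\theta2\operatorname{vol}(\Omega)\le F(\Omega^*)\le2\theta\operatorname{vol}(U)+\frac{4t}{b}\operatorname{vol}(U_0).$$

One of the two terms on the right is at least $\theta\operatorname{vol}(\Omega)/4$. □

### 5.3 The lower bound

**Theorem 3** *There is an absolute constant $c_0>0$ with the following property. Let $\eta=p/\Delta^2\le c_0$ and $\Delta\le e^p$. There is a mixture in $\mathbb R^p$ of $k\le\Delta^{2p}$ normal distributions, with equal weights and identity covariance, that satisfies H1 and for which the following holds. For every $0\le\gamma\le c_0$, every tree with at most $(1+\gamma)k$ leaves has*

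$$\operatorname{err}(T)\ge c\,\eta\sqrt L\;e^{-C\psi},$$

*where $L$ and $\psi$ are given by (3).*

**Proof** The hypotheses give $\Delta^2\ge1/c_0$ and $p\ge\log\Delta$, so both $\Delta$ and $p$ are large. Also $\eta\ge e^{-2p}$.

*Parameters.* Let $N=\lfloor\Delta^{2p}\rfloor$ and $R=e^4\Delta N^{1/p}$. Then

$$\Delta^3\le R\le e^4\Delta^3,\qquad \operatorname{vol}(\Omega)=N\omega_p(e^4\Delta)^p .$$

For $\mathcal N$ take directions from a $1/(2R)$-net of the unit sphere and integer thresholds of size at most $R+1$. Then $|\mathcal N|\le(5R)^{p+1}\le e^{4p^2}$.

Call a pair of integers $(b,t)$ admissible if $1\le b\le t$, $t\ge2$ and $\eta t^2\le1$. There are at most $\Delta^2$ such pairs. For each of them put $\theta=\kappa\eta t^2$, with $\kappa=e^{-20}/25$. Then

$$\frac{\operatorname{sh}(\Omega)}{\operatorname{vol}(\Omega)}=\Big(1+\frac tR\Big)^p-1\le\frac{2\eta t}{\Delta}\le\frac\theta2,$$

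so Lemma 7 applies. In Lemma 6 we have $\rho=e^{10}\Delta$. Using $\omega_p\le2\omega_{p-1}$ and $\Delta\le e^p$,

$$\frac{NV_0}{\operatorname{vol}(\Omega)}\ge\frac{e^{6(p-1)}}{2p\,e^4\Delta}\ge e^{4p}.$$

Hence every tree, whatever its size, has at most $m=Ne^{-4p}$ active nodes. Note that $m\ge1$.

*The centers.* An inactive node passes its body on unchanged. So the sets $U$ and $U_0$ are determined by $(b,t)$, the shape of the binary tree formed by the active nodes, and their functions $s'\in\mathcal N$. There are at most $4^j$ shapes with $j$ internal nodes. Therefore all the possible sets $U$ and $U_0$ belong to a fixed family of size at most $4\Delta^2(4|\mathcal N|)^m\le e^{7p^2m}$.

Draw $N$ independent uniform points in $\Omega$. By Chernoff's bound, a set of relative volume $f\ge e^{-3p}$ contains fewer than $fN/2$ of them with probability at most $\exp(-fN/8)\le\exp(-e^pm/8)$. With probability larger than $1/2$, this happens for no set of the family.

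A given point has another point within distance $\Delta$ with probability at most $e^{-4p}\le\Delta^{-4}\le\eta^2$. So with probability at least $3/4$ there are at most $4\eta^2N$ such points. Fix a sample with both properties and delete these points. The remaining $k\le N$ points are the centers.

*The error.* Let $T$ have at most $(1+\gamma)k$ leaves and error $\varepsilon$. At most $\varepsilon k$ labels are missing from $T$, so at most $(\gamma+\varepsilon)k$ labels appear more than once. Suppose that at least $fN$ centers each lie either in the cell of an internal node within distance $r$ of its hyperplane, or in a leaf with another label. Lemma 1 gives $\varepsilon N\ge\varepsilon k\ge\Phi(-r)(f-\gamma-\varepsilon)N$, and therefore

$$2\varepsilon\ge\Phi(-r)\,(f-\gamma). \tag{8}$$

With $b_0,t_0$ as in (4), choose

$$b=\lceil1+128\,b_0/\kappa\rceil,\qquad t=\lceil t_0\rceil+b .$$

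By (4),

$$\kappa\eta\,bt\ge128\gamma,\qquad \sqrt L\le t,\qquad t+1\le\sqrt L+C(1+b_0). \tag{9}$$

Moreover $\eta t^2\le C(\eta L+\gamma)\le1$, so the pair is admissible. We consider the two cases of Lemma 7, and use $\Phi(-x)\ge ce^{-2x^2/3}$ for $x\ge0$.

In the first case $U$ contains at least $N/16$ sample points. At most $m+1$ leaves have a nonempty body. We discard the deleted points and the centers whose labels these leaves carry. At least $N/20$ centers remain, and (8) holds with $f=1/20$ and $r=t+1$. By (9), $(t+1)^2\le\frac65L+C(1+\psi)$. Hence

$$\varepsilon\ge c\,\eta^{4/5}e^{-C\psi}\ge c\,\eta\sqrt L\,e^{-C\psi}.$$

In the second case $U_0$ has relative volume at least $\kappa\eta bt/16\ge e^{-3p}$, so it contains at least $\kappa\eta btN/32$ sample points. Since $4\eta^2\le\kappa\eta/64$, inequality (8) holds with $f=\kappa\eta bt/64$ and $r=b+1$. By (9), $f\ge2\gamma$. Hence

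$$\varepsilon\ge\frac{\kappa\eta\,bt}{256}\,\Phi(-b-1)\ge c\,\eta\sqrt L\,e^{-C\psi}.\qquad\square$$

Replacing $\eta$ by $3\eta$ changes $\eta\sqrt L$ and $\psi$ only by bounded factors. So Theorem 2 with $q=3p$ and Theorem 3 match, up to the values of the constants. If we take $\gamma=0$ and let $\Delta^2$ be a large constant multiple of $p$, Lemma 3 gives the following consequence.

**Corollary 1** *For all large $p$ there is a mixture of normal distributions in $\mathbb R^p$, with equal weights and identity covariance, whose Bayes error is at most $e^{-p}$ and on which every tree with one leaf per group has error at least an absolute constant $c>0$.*

We can also express the results in terms of the number of groups. Let $\mathcal E(k,\Delta)$ be the supremum of the best error with one leaf per group, over all mixtures of at most $k$ groups that satisfy H1, in any dimension.

**Corollary 2** *If $C\sqrt{\log k}\le\Delta\le c\sqrt k/\log k$, then*

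$$\frac{c\,\log k}{\Delta^2\log^4\Delta}\le\mathcal E(k,\Delta)\le\frac{C\log k\,\sqrt{\log\Delta}}{\Delta^2}.$$

**Proof** The upper bound is Theorem 2 with $q=\log_2k$ and $\gamma=0$. If $\log k\ge4\log^2\Delta$, apply Theorem 3 with $p=\lfloor\log k/(2\log\Delta)\rfloor$. This satisfies $p\ge\log k/(4\log\Delta)\ge\log\Delta$ and $\Delta^{2p}\le k$. If $\log k<4\log^2\Delta$, use the mixture of Theorem 1, which has at most $k$ groups and error at least $c/(\Delta^2\log^2\Delta)$. □

Affine independence of the centers does not by itself remove these lower bounds. Add $k$ coordinates of independent standard normal noise. Conditionally on them, a tree in the larger space is a tree in the original space, so the bounds still hold. Now move each center by a distance $\delta$ along a new axis of its own. The centers become affinely independent, H1 is preserved, and the error of any tree changes by at most $\delta$, which can be as small as we wish.

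## 6 Conclusions

For normal mixtures with a common covariance matrix, binary splits can recover any configuration of groups once $\Delta^2$ is large compared with $\min(p,\log k)$. With one leaf per group, however, the worst-case error decreases only as $\Delta^{-2}$, apart from logarithms, until $\Delta$ is close to $\sqrt k$. No projection index avoids this. A small proportion of extra leaves, followed by merging, restores an exponential rate, and so does a final reassignment to the nearest center. This is a reason to include one of these steps in a divisive procedure.

The results concern threshold cuts and worst-case configurations, and the constants have not been optimized. The tree of Section 4 is built from the parameters of the mixture, and we do not claim that kurtosis directions attain its error. It remains open whether a simple projection index does. We also leave open the exact logarithmic factors in Corollary 2 and the optimal error when $\gamma$ is large.

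## References

[1] Alter, F., Caselles, V. and Chambolle, A. (2005). A characterization of convex calibrable sets in $\mathbb R^N$. *Mathematische Annalen*, 332, 329-366.

[2] Bengio, S., Weston, J. and Grangier, D. (2010). Label embedding trees for large multi-class tasks. *Advances in Neural Information Processing Systems*, 23.

[3] Boley, D. (1998). Principal direction divisive partitioning. *Data Mining and Knowledge Discovery*, 2, 325-344.

[4] Brubaker, S. C. and Vempala, S. S. (2008). Isotropic PCA and affine-invariant clustering. *Proceedings of FOCS*. arXiv:0804.3575.

[5] Dasgupta, S., Frost, N., Moshkovitz, M. and Rashtchian, C. (2020). Explainable $k$-means and $k$-medians clustering. *Proceedings of ICML*. arXiv:2002.12538.

[6] Dasgupta, S. and Sinha, K. (2015). Randomized partition trees for nearest neighbor search. *Algorithmica*, 72, 237-263.

[7] Feinstein, A. (1954). A new basic theorem of information theory. *IRE Transactions on Information Theory*, 4, 2-22.

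[8] Fleissner, M., Zarvandi, M. and Ghoshdastidar, D. (2024). Explainable clustering of mixture models. arXiv:2411.01576.

[9] Garg, N., Vazirani, V. V. and Yannakakis, M. (1996). Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25, 235-251.

[10] Gupta, A., Krauthgamer, R. and Lee, J. R. (2003). Bounded geometries, fractals, and low-distortion embeddings. *Proceedings of FOCS*.

[11] Lee, Y. D., Cook, D., Park, J. and Lee, E.-K. (2013). PPtree: Projection pursuit classification tree. *Electronic Journal of Statistics*, 7, 1369-1386.

[12] Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 787-832.

[13] Liu, T., Moore, A. W., Gray, A. and Yang, K. (2004). An investigation of practical approximate nearest neighbor algorithms. *Advances in Neural Information Processing Systems*, 17.

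[14] Matérn, B. (1960). Spatial variation. *Meddelanden från Statens Skogsforskningsinstitut*, 49(5).

[15] Pach, J. and Tardos, G. (2000). Cutting glass. *Discrete and Computational Geometry*, 24, 481-495.

[16] Pavlidis, N. G., Hofmeyr, D. P. and Tasoulis, S. K. (2016). Minimum density hyperplanes. *Journal of Machine Learning Research*, 17(156), 1-33.

[17] Peña, D. and Prieto, F. J. (2001). Cluster identification using projections. *Journal of the American Statistical Association*, 96, 1433-1445.

[18] Peña, D., Prieto, J. and Rendón, C. (2017). Clustering Big Data by extreme kurtosis projections. Working Paper 17-04, Statistics and Econometrics, Universidad Carlos III de Madrid.

[19] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.
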